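# Global Linear Convergence of Bounded Advantage Learning and Its Critical Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded Advantage Learning (BAL) passes the two log-policy terms of Munchausen value iteration through bounding functions $f$ and $g$. Its existing convergence theorem assumes an inequality along the whole trajectory and gives no rate. We identify a quantity that governs convergence and can be computed in advance: the variance of the slopes of the bounded terms under a policy. When this variance is at most an explicit multiple of $1-\gamma$, BAL has a unique fixed point on every finite MDP, and its action values converge linearly from every initialization. Conversely, when $g$ is the identity and the variance is at least $4(1-\gamma)$, we construct an MDP on which the state values cycle forever. The converse refutes the existing theorem as stated. For $g$ the identity, the two results determine the longest horizon that $f$ can handle, up to a factor depending only on the Lipschitz constant of the bonus. For clipping at temperature $\alpha$, the critical level is $\alpha\log\frac{|\mathcal A|}{1-\gamma}+O(\alpha)$, and the published Munchausen-DQN hyperparameters lie on the convergent side.

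## 1 INTRODUCTION

Munchausen reinforcement learning adds the scaled log-policy to the reward, and thereby regularizes value iteration by a Kullback-Leibler (KL) divergence (Vieillard et al., 2020b). The added term is unbounded, so implementations clip it. Iwaki (2025) found that bounding is essential in continuous control, and introduced BAL as the dynamic programming scheme behind this practice.

Proposition 1 of Iwaki (2025) asserts that the state values of BAL converge if a certain inequality holds at every iteration. For a general $g$, the inequality cannot be checked before the run. For $g=\mathrm{Id}$ it always holds, which would make clipping harmless at every level and every discount factor. We show that it is not, and we determine how much bounding a given horizon tolerates.

**Related Works.** At temperature zero, a large family of gap-increasing operators is convergent (Bellemare et al., 2016), including the clipped operator of Zhang et al. (2022). At positive temperature, Kozuno et al. (2019) and Vieillard et al. (2020a,b) analyze the scheme without bounding. Their arguments use the linearity of the bonus in the log-policy. Asadi and Littman (2017) showed that the Boltzmann operator, which is BAL with $f=g\equiv0$, can have several fixed points.

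Mirror descent with one Bellman backup per policy step was studied by Geist et al. (2019) and Liu et al. (2025). Jia and Lan (2026) and Chen et al. (2026) proved linear rates for regularized versions. These results do not cover BAL, whose backup differs from a mirror descent backup by a term of indefinite sign (Lemma 3).

Our proofs borrow the three-point identity of mirror descent (Chen and Teboulle, 1993), geometric averaging of iterates (Kozuno et al., 2019; Vieillard et al., 2020a), and exponentiation of values (Todorov, 2006). The construction of cycles follows the usual pattern of a bifurcation argument.

**Contributions.** (1) We prove global linear convergence of BAL under a condition involving neither the trajectory, the rewards nor the transitions. (2) For $g=\mathrm{Id}$, we show that the condition is necessary up to a factor, for each $f$ separately. (3) We locate the limit with a bound that does not grow with the range of $f$. (4) We find the critical clipping level, and prove convergence at low temperature for general $f$ and $g$.

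## 2 PRELIMINARY

**MDP and Soft Values.** We consider a finite MDP $(\mathcal S,\mathcal A,P,R,\gamma)$ with $n=|\mathcal A|\ge2$, $|R|\le R_{\max}$ and $\gamma\in(0,1)$. The bracket $\langle\cdot,\cdot\rangle$ sums over actions in each state. We write $(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s')$ and $P^\pi V=\langle\pi,PV\rangle$. Scalar functions and inequalities act pointwise, and $\|\cdot\|$ is the maximum norm.

For $\alpha>0$, let $\mathbb L^\alpha\Psi=\alpha\log\langle\mathbf 1,e^{\Psi/\alpha}\rangle$. The operator $\mathcal T^\alpha V=\mathbb L^\alpha(R+\gamma PV)$ is a monotone $\gamma$-contraction. Its fixed point $V^*_\alpha$ and the unregularized optimal value $V^*$ satisfy $V^*\le V^*_\alpha\le V^*+\frac{\alpha\log n}{1-\gamma}$ (Geist et al., 2019).

**Bounded Advantage Learning.** Fix $\alpha>0$ and $\beta\in(0,1)$. Let $f,g$ be non-decreasing functions on $(-\infty,0]$ with $x\le f(x)\le0$ and $x\le g(x)\le0$. We assume throughout that both are Lipschitz and that
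$$b:=\beta\,\mathrm{Lip}(f)<1 .$$
This covers the identity and all the clip and tanh functions used by Iwaki (2025).

Put $V_k=\mathbb L^\alpha\Psi_k$, $A_k=\Psi_k-V_k$ and $\pi_{k+1}=e^{A_k/\alpha}$. BAL is the recursion
$$\Psi_{k+1}=R+\beta f(A_k)+\gamma P\langle\pi_{k+1},\Psi_k-g(A_k)\rangle+\epsilon_{k+1}.\tag{1}$$
The errors $\epsilon_k$ are zero unless stated otherwise. Let
$$F(p)=\langle p,\,g(\alpha\log p)-\alpha\log p\rangle,\qquad \bar F=\sup_pF(p),\qquad c_f=\sup|f| .$$
Then $0\le F\le\bar F\le\alpha\bar\Delta_g\log n$, where $\bar\Delta_g=\sup_{x<0}(1-g(x)/x)\le1$.

In this notation, Proposition 1 of Iwaki (2025) assumes
$$\beta\alpha\,\mathrm{KL}(\pi_{k+1}\|\pi_k)\ge\gamma P^{\pi_{k+1}}F(\pi_{k+1})\quad\text{for all }k,\tag{2}$$
and asserts that $V_k$ has a limit $\tilde V$ with
$$V^*_\alpha-\frac{\beta c_f+\gamma\alpha\bar\Delta_g\log n}{1-\gamma}\le\tilde V\le V^*_\alpha .\tag{3}$$

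## 3 SLOPE VARIANCE OF BOUNDED BONUS TERMS

Condition (2) has two drawbacks. First, if $\Psi_k$ converges, its left side tends to zero. For $g=\tanh$ its right side has a positive limit, so (2) excludes every such trajectory.

Second, (2) ignores the shape of $f$. The convergence proof based on it uses the relation $\Psi_k=R+\gamma PV_{k-1}+\beta\alpha\log\pi_k$, which no longer holds once the bounding is active.

To see the effect of $f$, take $g=\mathrm{Id}$ and linearize (1) at a fixed point with policy $\pi$ and advantage $A$. A perturbation evolves as
$$\mathrm dV_{k+1}=\gamma P^\pi\,\mathrm dV_k+\mathrm{Cov}_{a\sim\pi}\big[\beta f'(A),\,\mathrm d\Psi_k\big].$$
The covariance vanishes for linear $f$. Otherwise it feeds policy changes back into the values, and competes with the contraction margin $1-\gamma$.

**Definition 1 (Slope variances).** For a distribution $p$ on $\mathcal A$ with full support, let $x_a=\alpha\log p_a$. Set
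$$\sigma_f^2=\sup_p\ \mathrm{Var}_{a\sim p}\big[\beta f'(x_a)\big],\qquad
\sigma_g^2=\sup_p\ \mathrm{Var}_{a\sim p}\Big[g'(x_a)+\frac{g(x_a)-x_a}{\alpha}\Big].$$
Each supremum runs over the $p$ at which the derivatives exist, which is almost every $p$.

Note that $\sigma_f=0$ for linear $f$, and $\sigma_g=0$ for $g=\mathrm{Id}$.

## 4 ANALYSIS

Section 4.1 gives the sufficient condition, Section 4.2 its converse, and Section 4.3 the location of the limit. The proofs are in Appendix A.

### 4.1 Global Linear Convergence

**Theorem 1.** Suppose that
$$32\,(\sigma_f+\sigma_g)^2\le(1-b)^2(1-\gamma).\tag{4}$$
Then, on every MDP with $n$ actions and discount factor $\gamma$, BAL has exactly one fixed point $\tilde\Psi$. For every $\Psi_0$,
$$\|\Psi_k-\tilde\Psi\|\le C\Big(1-\tfrac14\min\{1-\gamma,\,1-b\}\Big)^k,$$
where $C$ depends only on $\alpha,b,\gamma,n,R_{\max}$ and $\|\Psi_0\|$. With errors $\epsilon_k\to0$, it still holds that $\Psi_k\to\tilde\Psi$.

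The state values and the policies converge at the same rate, and the number of states plays no role.

The term that separates BAL from mirror descent is of first order in $\sigma_f+\sigma_g$, whereas (4) only asks that the *square* be of order $1-\gamma$. We gain the square by combining an upper and a lower estimate in the Lyapunov function $e^y-1-y$, in which the first-order terms cancel.

### 4.2 Periodic Orbits and the Critical Horizon

**Theorem 2.** Let $g=\mathrm{Id}$, and suppose that one of the following holds:

1. $\sigma_f^2\ge4(1-\gamma)$;
2. $b\ge\frac12$, $\beta f'\ge2b-1$ almost everywhere, and $\sigma_f^2\ge280(1-b)^2(1-\gamma)$.

Then there are an MDP with $n$ actions and discount factor $\gamma$, and an initialization $\Psi_0$, such that $(V_k(s))_k$ is periodic and non-constant in every state $s$.

These orbits satisfy (2), because $F\equiv0$. The convergence assertion in Proposition 1 of Iwaki (2025) is therefore false, already for clipping (Corollary 2).

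For $g=\mathrm{Id}$, the two theorems place the critical value of the horizon $1/(1-\gamma)$ between
$$\frac{(1-b)^2}{32\,\sigma_f^2}\qquad\text{and}\qquad\frac{4}{\sigma_f^2}.$$
Case 2 shows that the factor $(1-b)^2$ in (4) is also needed. Thus, as a condition on $\sigma_f$, $b$ and $\gamma$, (4) is optimal up to an absolute constant.

**Corollary 1.** Let $g=\mathrm{Id}$ and $n\ge3$. BAL converges for all MDPs with $n$ actions, all discount factors and all initializations if and only if $f$ is linear. In particular, no bounded $f\not\equiv0$ has this property.

### 4.3 Location of the Limit

The next result needs neither (2) nor (4). Let $\tau=(1-b)\alpha$ and $\bar V_k=(1-b)\sum_{i=1}^kb^{k-i}V_i$.

**Proposition 1.** Every trajectory satisfies
$$\limsup_k V_k\le V^*_\alpha,\qquad
\liminf_k V_k\ge V^*_\alpha-\frac{\beta c_f+\gamma\bar F}{1-\gamma},\qquad
\liminf_k\bar V_k\ge V^*_\tau-\frac{\gamma\bar F}{1-\gamma}.$$
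In particular, the state value $\tilde V=\mathbb L^\alpha\tilde\Psi$ of any fixed point satisfies
$$\max\Big\{V^*_\tau,\ V^*_\alpha-\frac{\beta c_f}{1-\gamma}\Big\}-\frac{\gamma\bar F}{1-\gamma}\le\tilde V\le V^*_\alpha .$$

The first two bounds follow the argument of Iwaki (2025), and show that the interval (3) survives without convergence. The third removes $c_f$. For $g=\mathrm{Id}$, a bound of that form on the limit appears in Appendix B.4 of the same paper, where it rests on the convergence claim that Theorem 2 refutes.

## 5 CHOICES OF THE BOUNDING FUNCTIONS

### 5.1 Clipping

**Corollary 2.** Let $g=\mathrm{Id}$ and $f(x)=\ell\max\{x,-c\}$ with $\ell\in(0,1]$ and $c>0$, so that $b=\beta\ell$.

1. The conclusions of Theorem 1 hold if $c\ge\alpha\log\frac{32b^2(n-1)}{(1-b)^2(1-\gamma)}$.
2. The conclusion of Theorem 2 holds if $\alpha\log(2(n-1))\le c\le\alpha\log\frac{b^2(n-1)}{8(1-\gamma)}$.
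3. If $m:=(n-1)e^{-c/\alpha}\le\frac12$, every fixed point satisfies $0\le\tilde V-V^*_\tau\le\frac{2\tau m}{1-\gamma}$.

When $1-\gamma\le b^2/16$, the interval in part 2 is non-empty. The level above which clipping is always safe is then
$$c^*=\alpha\log\frac{n}{1-\gamma}+O(\alpha),$$
with a constant depending only on $b$. For $\mathrm{clip}(x/10,-1,1)$, the choice of $f$ adopted by Iwaki (2025), the thresholds in parts 1 and 2 differ by less than $6\alpha$.

Munchausen-DQN uses $\beta=0.9$, $\ell=c=1$ and $\alpha=0.03$ (Vieillard et al., 2020b). Take $\gamma=0.99$ and $n=18$. Part 1 gives linear convergence of the tabular scheme for every $\alpha\le0.065$, while part 2 gives a periodic orbit at $\alpha=0.2$. At $\alpha=0.03$, part 3 places the limit within $10^{-13}$ of $V^*_\tau$, whereas the interval (3) has width $90$.

### 5.2 Bounding Both Terms

For $f=g=\tanh$, we have $|\tanh'x-1|\le x^2$ and $|\tanh x-x|\le|x|^3/3$. Hence $\sigma_f+\sigma_g=O(\alpha^2)$ for fixed $n$. Theorem 1 then applies to all MDPs once $\alpha$ is below a level determined by $n,\beta,\gamma$.

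Iwaki (2025) also proposed time-dependent functions $g_k\to\mathrm{Id}$. By monotonicity, the convergence is locally uniform. The corresponding $F_k$ then tend to zero uniformly, since their summands are at most $-\alpha p_a\log p_a$. This scheme is (1) with $g=\mathrm{Id}$ and vanishing errors, so it converges whenever $32\sigma_f^2\le(1-b)^2(1-\gamma)$.

For $g(x)=\mathrm{clip}(x/10,-1,1)$, the quantity $\sigma_g$ does not vanish with $\alpha$. A local form of Theorem 1 covers such choices.

**Corollary 3.** Fix $\beta,f,g$ and an MDP with a unique optimal action in each state. There is $\alpha_0>0$ such that, for every $\alpha<\alpha_0$, BAL has a unique fixed point and converges to it linearly from every $\Psi_0$.

## 6 CONCLUDING REMARKS

We replaced the trajectory condition for BAL by a condition on the slope variances. It yields a unique limit and a global linear rate. For $g=\mathrm{Id}$, periodic orbits show that the admissible horizon is of order $1/\sigma_f^2$. A clipping level should therefore grow with the temperature, and logarithmically with the horizon and the number of actions.

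**Limitations.** The analysis is tabular, keeps $\alpha$ fixed, and requires Lipschitz functions with $b<1$. Necessity is proved only for $g=\mathrm{Id}$. For an individual $f$, our two bounds on the critical horizon can differ by the factor $128/(1-b)^2$. We prove that periodic orbits exist, but not that they attract nearby trajectories.

## A ADDITIONAL THEORETICAL DISCUSSION AND PROOFS

Divide $\Psi,R,\epsilon$ by $\alpha$, and replace $f,g$ by $f(\alpha\,\cdot)/\alpha$ and $g(\alpha\,\cdot)/\alpha$. This leaves $b,\sigma_f,\sigma_g$ unchanged, so we take $\alpha=1$, except in the proof of Corollary 3. Write
$$h=\beta f,\qquad\delta=1-b,\qquad\kappa_f=2\sigma_f,\qquad\kappa_g=2\sigma_g,\qquad\kappa=\kappa_f+\kappa_g .$$
Condition (4) becomes $\kappa^2\le\delta^2(1-\gamma)/8$. With $p_k=\pi_{k+1}=e^{A_k}$ and $W_k=V_k-F(p_k)$, recursion (1) reads
$$\Psi_k=R+\gamma PW_{k-1}+h(\log p_{k-1})+\epsilon_k\qquad(k\ge1).\tag{5}$$
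All policies below have full support.

### A.1 Mirror Descent Structure of BAL

Let $u(t)=h(\log t)$, and define
$$\Omega(p)=\sum_a\int_0^{p_a}u(t)\,dt,\qquad
\Phi(q)=\langle q,u(q)\rangle-\Omega(q),\qquad
D(p,q)=\sum_a\int_{q_a}^{p_a}\big(u(t)-u(q_a)\big)dt .$$
The last formula gives $\mathrm{KL}(p\|q)$ if $u$ is replaced by $\log$. Since $h$ is non-decreasing and $b$-Lipschitz, we have
$$0\le D(p,q)\le b\,\mathrm{KL}(p\|q),\qquad
\langle p,u(q)\rangle=\Omega(p)-D(p,q)+\Phi(q).\tag{6}$$

**Lemma 1.** The Bhattacharyya angle $\rho(p,q)=\arccos\sum_a\sqrt{p_aq_a}$ is a metric with $\rho(p,q)^2\le\mathrm{KL}(p\|q)$. Moreover,
$$|\Phi(p)-\Phi(q)|\le\kappa_f\,\rho(p,q),\qquad|F(p)-F(q)|\le\kappa_g\,\rho(p,q).$$

*Proof.* The map $p\mapsto x=\sqrt p$ identifies the open simplex with the positive part of the unit sphere. This set is geodesically convex, and $\rho$ is its geodesic distance. Jensen's inequality gives $\mathrm{KL}(p\|q)\ge-2\log\cos\rho\ge\rho^2$.

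The functions $\Phi$ and $F$ are locally Lipschitz. Almost everywhere,
$$\partial_a\Phi=h'(\log p_a),\qquad\partial_aF=g'(\log p_a)+g(\log p_a)-\log p_a-1 .$$
A unit tangent vector $\dot x$ satisfies $\sum_ax_a\dot x_a=0$. So the derivative of $\Phi$ along it equals $2\sum_a(\partial_a\Phi-\langle p,\nabla\Phi\rangle)x_a\dot x_a$. By Cauchy–Schwarz, this is at most $2\sigma_f$ in absolute value. For a locally Lipschitz function on a geodesically convex open set, an almost-everywhere gradient bound is a Lipschitz bound. The same argument applies to $F$. ∎

**Lemma 2.** BAL has a fixed point $\tilde\Psi$ whose norm is bounded in terms of $b,\gamma,n,R_{\max}$.

*Proof.* The map $x\mapsto x-h(x)$ is an increasing homeomorphism of $(-\infty,0]$. Its inverse $\iota$ satisfies $y/\delta\le\iota(y)\le y$.

For $Q\in\mathbb R^{\mathcal A}$, the sum $\sum_ae^{\iota(Q_a-V)}$ is strictly decreasing in $V\ge\max Q$. It exceeds $1$ at $V=\max Q$ and is at most $1$ at $V=\max Q+\log n$. So it equals $1$ at a unique $V=M(Q)$, which is continuous in $Q$. Let $p(Q)=e^{\iota(Q-M(Q))}$.

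Consider the continuous map $W\mapsto M(Q)-F(p(Q))$ with $Q=R+\gamma PW$, applied statewise. Since $0\le F\le\log n$, it preserves the ball of radius $(R_{\max}+\log n)/(1-\gamma)$. Brouwer's theorem gives a fixed point $\tilde W$. With $\tilde Q=R+\gamma P\tilde W$, the function
$$\tilde\Psi=M(\tilde Q)+\log p(\tilde Q)=\tilde Q+h(\log p(\tilde Q))$$
is a fixed point of (5). The norm bound follows from $|\iota(y)|\le|y|/\delta$. ∎

Fix this $\tilde\Psi$, and let $\tilde p$ be its policy. Put
$$v_k=W_k-\tilde W,\qquad
\varphi_k=\Phi(p_{k-1})-\Phi(\tilde p)-F(p_k)+F(\tilde p),\qquad
E(p)=\mathrm{KL}(p\|\tilde p)-D(p,\tilde p).$$
By (6) and Lemma 1,
$$E(p)\ge\delta\,\mathrm{KL}(p\|\tilde p),\qquad
|\varphi_k|\le\kappa_f\,\rho(p_{k-1},\tilde p)+\kappa_g\,\rho(p_k,\tilde p).\tag{7}$$

**Lemma 3.** For every policy $p$ and every $k\ge1$,
$$v_k=\gamma P^pv_{k-1}+\mathrm{KL}(p\|p_k)-D(p,p_{k-1})-E(p)+\varphi_k+\langle p,\epsilon_k\rangle .\tag{8}$$

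*Proof.* From $\log p_k=\Psi_k-V_k$ we get $V_k=\langle p,\Psi_k-\log p\rangle+\mathrm{KL}(p\|p_k)$. Substituting (5) and (6) gives
$$W_k=\langle p,R+\gamma PW_{k-1}+\epsilon_k-\log p\rangle+\Omega(p)+\mathrm{KL}(p\|p_k)-D(p,p_{k-1})+\Phi(p_{k-1})-F(p_k).$$
Subtract the same identity for the constant trajectory $\tilde\Psi$. ∎

### A.2 Proof of Theorem 1

Let $\omega=(1+b)/2$, so that $1-\omega=\omega-b=\delta/2$. Put
$$e_k=\|\epsilon_k\|,\qquad\eta_k=\omega^k+\sum_{i=1}^k\omega^{k-i}e_i .$$
We assume (4) and $e_k\to0$, so $\eta_k\to0$. The constant $C$ may change from line to line. Without errors, it depends only on the quantities listed in Theorem 1.

#### A.2.1 Lemmas

**Lemma 4.** There is $k_0$ such that $v_k\le\delta\log2$ for all $k\ge k_0$. Without errors, $k_0\le C$.

*Proof.* Define $z_0=0$, $z_k=\sum_{i=1}^k\omega^{k-i}v_i$ and $x_k=v_k-\frac\delta4z_{k-1}$.

Fix $k\ge2$. We apply (8) at all times $i\le k$ with the single policy $p=p_k$. Write $I_i=\mathrm{KL}(p\|p_i)$, $\tilde I=\mathrm{KL}(p\|\tilde p)$ and $E=E(p)$. By (7), the triangle inequality through $p$, and Lemma 1,
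$$|\varphi_i|\le\kappa_f\sqrt{I_{i-1}}+\kappa_g\sqrt{I_i}+\kappa\sqrt{\tilde I}.$$
Since $I_k=0$ and $D\ge0$, identity (8) at time $k$ gives
$$v_k\le\gamma P^pv_{k-1}-E+\kappa_f\sqrt{I_{k-1}}+\kappa\sqrt{\tilde I}+e_k .\tag{9}$$
At times $1\le i<k$, it gives
$$v_i\ge\gamma P^pv_{i-1}+\big(I_i-\kappa_g\sqrt{I_i}\big)-\big(bI_{i-1}+\kappa_f\sqrt{I_{i-1}}\big)-\big(E+\kappa\sqrt{\tilde I}\big)-e_i .$$
Multiply this by $\omega^{k-1-i}$ and sum over $i$. For $1\le j\le k-2$, the terms containing $I_j$ total at least
$$\omega^{k-2-j}\Big(\frac\delta2I_j-\kappa\sqrt{I_j}\Big)\ge-\omega^{k-2-j}\frac{\kappa^2}{2\delta}.$$
The terms containing $v_0$ or $I_0$ total at least $-C\omega^k$, because $I_0\le\|\log p_0\|$. Hence
$$z_{k-1}\ge\gamma P^pz_{k-2}+I_{k-1}-\kappa_g\sqrt{I_{k-1}}-\frac{\kappa^2}{\delta^2}-\frac2\delta\big(E+\kappa\sqrt{\tilde I}\big)-C\eta_k .$$
Subtract $\delta/4$ times this from (9), and use $E\ge\delta\tilde I$:
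$$x_k\le\gamma P^px_{k-1}+\Big(\frac32\kappa\sqrt{\tilde I}-\frac\delta2\tilde I\Big)+\Big(\kappa\sqrt{I_{k-1}}-\frac\delta4I_{k-1}\Big)+\frac{\kappa^2}{4\delta}+C\eta_k .$$
The two brackets are at most $\frac{9\kappa^2}{8\delta}$ and $\frac{\kappa^2}\delta$. Therefore
$$\max_sx_k(s)\le\gamma\max_sx_{k-1}(s)+\frac{19\kappa^2}{8\delta}+C\eta_k ,$$
and (4) gives $\limsup_k\max_sx_k(s)\le\frac{19}{64}\delta$.

Since $z_k=(1-\frac\delta4)z_{k-1}+x_k$, the same bound holds for $\frac\delta4z_k$. Thus
$$\limsup_k\max_sv_k(s)\le\tfrac{19}{32}\delta<\delta\log2 .$$
Without errors, the transients in both recursions decay geometrically with constants of the stated form. This bounds $k_0$. ∎

**Lemma 5.** Let $\Lambda(y)=e^y-1-y$. Then:

1. $\Lambda(\gamma y)\le\gamma\Lambda(y)$;
2. $(e^y-1)^2\le4\Lambda(y)$ for $y\le\log2$;
3. $\Lambda(y)\ge\frac13\min\{y^2,|y|\}$.

*Proof.* Part 1 follows from convexity and $\Lambda(0)=0$.

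For part 2, the function $4\Lambda(y)-(e^y-1)^2$ vanishes at $0$. Its derivative $2(e^y-1)(2-e^y)$ has the sign of $y$ for $y<\log2$.

For part 3, the ratio $\Lambda(y)/y^2=\int_0^1(1-t)e^{ty}dt$ is increasing and equals $1/e$ at $y=-1$. This settles $|y|\le1$, and convexity settles $|y|\ge1$. ∎

#### A.2.2 Proof of Theorem 1

Let $y_k=v_k/\delta$, $\Lambda_k=\Lambda(y_k)$, $K_k=\mathrm{KL}(\tilde p\|p_k)$ and $\tilde P=P^{\tilde p}$.

**Upper Bound.** Take $p=p_k$ in (8). Using (7), the Gibbs variational inequality and Jensen's inequality in turn,
$$y_k-\frac{\varphi_k+e_k}\delta\le\langle p_k,\gamma Py_{k-1}\rangle-\mathrm{KL}(p_k\|\tilde p)\le\log\langle\tilde p,e^{\gamma Py_{k-1}}\rangle\le\log\tilde Pe^{\gamma y_{k-1}} .$$
Exponentiate and use $e^{-t}\ge1-t$:
$$e^{y_k}\le\tilde Pe^{\gamma y_{k-1}}+e^{y_k}\,\frac{\varphi_k+e_k}\delta .\tag{10}$$

**Lower Bound.** Take $p=\tilde p$ in (8). Since $E(\tilde p)=0$, (6) gives
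$$y_k\ge\gamma\tilde Py_{k-1}+\frac{K_k-bK_{k-1}+\varphi_k-e_k}\delta .\tag{11}$$

**Lyapunov Inequality.** Let $k>k_0$, so that $e^{y_k}\le2$. Subtract (11) from (10) and apply Lemma 5(1):
$$\Lambda_k\le\gamma\tilde P\Lambda_{k-1}-\frac{K_k-bK_{k-1}}\delta+\frac{(e^{y_k}-1)\varphi_k}\delta+\frac{3e_k}\delta .$$
By (7) and Lemma 1, $\varphi_k^2\le\kappa^2(K_{k-1}+K_k)$. Lemma 5(2), Young's inequality and (4) then give
$$\frac{(e^{y_k}-1)\varphi_k}\delta\le\frac{1-\gamma}2\Lambda_k+\frac{2\varphi_k^2}{(1-\gamma)\delta^2}\le\frac{1-\gamma}2\Lambda_k+\frac{K_{k-1}+K_k}4 .$$
Put $\gamma'=\frac{2\gamma}{1+\gamma}$ and $G_k=\frac2{1+\gamma}\big(\frac1\delta-\frac14\big)K_k\ge0$. Because $\frac b\delta+\frac14\le\omega\big(\frac1\delta-\frac14\big)$, we obtain
$$\Lambda_k+G_k\le\gamma'\tilde P\Lambda_{k-1}+\omega G_{k-1}+6e_k/\delta .\tag{12}$$

Let $Y_k=\sum_{i=k_0+1}^k\omega^{k-i}\Lambda_i\ge\Lambda_k$. Summing (12) with these weights telescopes the $G$ terms, and yields
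$$\|Y_k\|\le\gamma'\|Y_{k-1}\|+C\eta_k .$$
Here $C$ absorbs $\Lambda_{k_0}$ and $G_{k_0}$. Without errors it has the stated dependence, because $k_0\le C$ and $\|\Psi_{i+1}\|\le R_{\max}+3\|\Psi_i\|+2\log n$.

It follows that $\Lambda_k\to0$, and so $v_k\to0$. Without errors, $\|\Lambda_k\|\le Ck\nu^k$ for $k\ge1$, where
$$\nu=\max\{\gamma',\omega\}\le1-\tfrac12\min\{1-\gamma,\delta\}.$$
The number $r=1-\frac14\min\{1-\gamma,\delta\}$ satisfies $r^2>\nu$. Hence Lemma 5(3) gives $\|v_k\|\le Cr^k$.

**Action Values.** Fix a state. Let $\xi_k=\Psi_k-\tilde\Psi$, and let $\mathrm{sp}$ denote the maximum minus the minimum over actions.

The vector $\log p_{k-1}-\log\tilde p$ has span $\mathrm{sp}(\xi_{k-1})$. Its minimum is non-positive and its maximum is non-negative. So $h(\log p_{k-1})-h(\log\tilde p)$ has both span and norm at most $b\,\mathrm{sp}(\xi_{k-1})$. By (5),
$$\max\{\mathrm{sp}(\xi_k),\|\xi_k\|\}\le b\,\mathrm{sp}(\xi_{k-1})+2\|v_{k-1}\|+2e_k .$$
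Thus $\xi_k\to0$. Without errors, $\|\xi_k\|\le Cr^k$ because $b<r$. Finally, any fixed point is a constant trajectory, so it equals $\tilde\Psi$. ∎

### A.3 Proof of Theorem 2

Let $p$ be a distribution at which all the derivatives $d_a=h'(\log p_a)\in[0,b]$ exist. For a complex number $\zeta$ of modulus one, put
$$z_a=\frac1{1-d_a\zeta},\qquad Z=\sum_ap_az_a,\qquad S=\sum_ap_a|z_a| .$$

#### A.3.1 A Lemma

**Lemma 6.** Under either hypothesis of Theorem 2, there are $p$ and $\zeta$ with $|Z|<\gamma S$.

*Proof.* Write $\zeta=e^{\mathrm i\vartheta}$, and let $\theta_{aa'}$ be the angle between $z_a$ and $z_{a'}$. The imaginary part of $(1-d_a\zeta)(1-d_{a'}\bar\zeta)$ is $(d_{a'}-d_a)\sin\vartheta$. Hence
$$|\sin\theta_{aa'}|=|d_a-d_{a'}|\,|\sin\vartheta|\,|z_a||z_{a'}| .$$
Also $S^2-|Z|^2=\sum_{a,a'}p_ap_{a'}|z_a||z_{a'}|(1-\cos\theta_{aa'})$. Using $1-\cos\theta\ge\frac12\sin^2\theta$, we get
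$$1-\frac{|Z|^2}{S^2}\ge\sin^2\vartheta\ \frac{\min_a|z_a|^6}{\max_a|z_a|^2}\ \mathrm{Var}_{a\sim p}[d_a].\tag{13}$$

In case 1, take $\vartheta=\pi/3$. Then $|z_a|^{-2}=1-d_a+d_a^2\in[\frac34,1]$, so the right side of (13) is at least $\frac9{16}\mathrm{Var}[d_a]$.

In case 2, take $\vartheta=\delta\le\frac12$. Then $|z_a|^{-2}=(1-d_a)^2+2d_a(1-\cos\delta)\in[\delta^2,5\delta^2]$. Since $\sin^2\delta\ge0.9\delta^2$, the right side is at least $\mathrm{Var}[d_a]/(140\delta^2)$.

In both cases, the supremum of this bound over $p$ is at least $2(1-\gamma)>1-\gamma^2$. ∎

#### A.3.2 Proof of Theorem 2

We construct a wave that travels around a ring of states.

**Transitions.** Take $p$ and $\zeta$ from Lemma 6. By continuity, we may assume that $\zeta$ is a primitive $N$-th root of unity for a large odd prime $N$, and that $|Z|/(\gamma S)<\cos(\pi/N)$.

For $\mu:\mathbb Z_N\to\mathbb R$ and an $N$-th root of unity $\chi$, write $\hat\mu(\chi)=\sum_j\mu(j)\chi^j$. The numbers
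$$\lambda_a=\frac{Z\,\bar z_a}{\gamma S\,|z_a|}$$
have modulus below $\cos(\pi/N)$. They therefore lie in the interior of the convex hull of the $N$-th roots of unity. So there are strictly positive distributions $\mu_a$ on $\mathbb Z_N$ with $\hat\mu_a(\zeta)=\lambda_a$. Define
$$\Delta(\chi)=\sum_ap_a\,\frac{1-\gamma\hat\mu_a(\chi)}{1-d_a\chi}.$$
Then $\Delta(\zeta)=Z-Z=0$ and $\Delta(1)>0$.

Let $\chi\ne1$ and $w\in\mathbb C$. Adding $\frac2N\mathrm{Re}(w\chi^{-j})$ to $\mu_1(j)$ changes $\hat\mu_1(\chi)$ by $w$ and $\hat\mu_1(\bar\chi)$ by $\bar w$. It changes no other coefficient, and for small $w$ the result is still a positive distribution. After finitely many such changes, we may assume that
$$\Delta(\chi)\ne0\qquad\text{for all }\chi\notin\{\zeta,\bar\zeta\}.$$
We keep the change at $\zeta$ as a parameter. Let $\mu_1^w(j)=\mu_1(j)+\frac2N\mathrm{Re}(w\zeta^{-j})$, and $\mu_a^w=\mu_a$ for $a\ne1$.

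The MDP has state space $\mathbb Z_N$. In state $s$, action $a$ earns $R_a=\log p_a-h(\log p_a)$ and leads to $s+1-j$ with probability $\mu_a^w(j)$.

**Wave Equation.** For $\psi:\mathbb Z_N\to\mathbb R^n$, let $U(i)=\mathbb L^1\psi(i)$ and
$$\mathcal R(\psi,w)(i,a)=\psi(i,a)-R_a-h\big(\psi(i-1,a)-U(i-1)\big)-\gamma\sum_j\mu_a^w(j)\,U(i-j).$$
If $\mathcal R(\psi,w)=0$, then $\Psi_k(s,a)=\psi(s+k,a)$ is a BAL trajectory with $V_k(s)=U(s+k)$. It remains to find a zero with small $w$ and non-constant $U$.

Substitute $\psi=\log p+t\xi$, and write $\hat\xi(\chi)=\sum_i\xi(i)\chi^i\in\mathbb C^n$. For $t>0$, define a continuous self-map of $\mathbb R^{Nn}\times\mathbb C$ by
$$\mathcal G_t(\xi,w)=\Big(t^{-1}\mathcal R(\log p+t\xi,w),\ \langle p,\hat\xi(\zeta)\rangle-1\Big).$$
We have $U(i)=t\langle p,\xi(i)\rangle+O(t^2)$, and $h$ is differentiable at each $\log p_a$. So as $t\to0$, $\mathcal G_t$ converges uniformly on bounded sets to a polynomial map $\mathcal G_0$.

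The first component of $\mathcal G_0$ has Fourier coefficient $B^w_\chi\hat\xi(\chi)$ at $\chi$, where
$$(B^w_\chi x)_a=(1-d_a\chi)\big(x_a-\langle p,x\rangle\big)+\big(1-\gamma\hat\mu^w_a(\chi)\big)\langle p,x\rangle .$$
These matrices satisfy
$$\sum_a\frac{p_a\,(B^0_\chi x)_a}{1-d_a\chi}=\Delta(\chi)\,\langle p,x\rangle .\tag{14}$$
If $\Delta(\chi)\ne0$, then $B^0_\chi x=0$ forces $\langle p,x\rangle=0$ and hence $x=0$. So $B^0_\chi$ is invertible for $\chi\notin\{\zeta,\bar\zeta\}$.

**A Non-degenerate Zero.** Let $x^0_a=1-z_a(1-\gamma\lambda_a)$. Then $\langle p,x^0\rangle=1-\Delta(\zeta)=1$ and $B^0_\zeta x^0=0$. Let $\xi^0$ be the real sequence whose Fourier coefficient is $x^0$ at $\zeta$, its conjugate at $\bar\zeta$, and zero elsewhere. Then $X^0=(\xi^0,0)$ is a zero of $\mathcal G_0$.

We show that the derivative $J$ of $\mathcal G_0$ at $X^0$ is invertible. Suppose that $J(\xi,w)=0$. Then $\hat\xi(\chi)=0$ for $\chi\notin\{\zeta,\bar\zeta\}$, and $x=\hat\xi(\zeta)$ satisfies
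$$B^0_\zeta x=\gamma w\,(1,0,\dots,0)^\top,\qquad\langle p,x\rangle=0 .$$
By (14), $\gamma wp_1z_1=0$, so $w=0$. Then $(1-d_a\zeta)x_a=0$ for all $a$, so $\xi=0$.

**Persistence.** Choose a small closed ball of radius $\varrho$ around $X^0$ on which $\mu_1^w$ is positive and
$$\|X-X^0-J^{-1}\mathcal G_0(X)\|\le\varrho/2 .$$
For small $t$, we also have $\|J^{-1}(\mathcal G_t(X)-\mathcal G_0(X))\|\le\varrho/2$ on this ball. So $X\mapsto X-J^{-1}\mathcal G_t(X)$ maps the ball into itself. By Brouwer's theorem, $\mathcal G_t$ has a zero in it.

At this zero, $\mathcal R=0$ and $\hat U(\zeta)=t+O(t^2)\ne0$. Hence $U$ is non-constant, and $V_k(s)=U(s+k)$ is periodic and non-constant for every $s$. ∎

### A.4 Proof of Proposition 1

By (5),
$$R+\gamma PV_{k-1}-\beta c_f-\gamma\bar F\le\Psi_k\le R+\gamma PV_{k-1}.$$
Applying $\mathbb L^1$ and iterating the monotone contraction $\mathcal T^1$ proves the first two bounds.

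Since $h(x)\ge bx$, (5) also gives $A_k\ge R+\gamma PV_{k-1}-\gamma\bar F-V_k+bA_{k-1}$. Unroll this inequality and multiply by $\delta$:
$$\delta A_k\ge R+\gamma P\bar V_{k-1}-\gamma\bar F-\bar V_k-o(1).$$
Now apply $\mathbb L^\delta$. Because $\mathbb L^\delta(\delta A_k)=0$, we get $\bar V_k\ge\mathcal T^\delta\bar V_{k-1}-\gamma\bar F-o(1)$. Iterating proves the third bound. The statement on fixed points is the case of a constant trajectory. ∎

### A.5 Proofs of the Corollaries

**Proof of Corollary 1.** If $f$ is linear, then $\sigma_f=0$ and Theorem 1 applies for every $\gamma$. Conversely, convergence for all $\gamma$ forces $\sigma_f=0$, by Theorem 2. Since $n\ge3$, this gives $h'(\log t_1)=h'(\log t_2)$ for almost all $t_1,t_2>0$ with $t_1+t_2<1$. By Fubini's theorem, $h'$ is constant almost everywhere. As $h$ is Lipschitz and $h(0)=0$, it is linear. ∎

**Proof of Corollary 2.** Call an action clipped if $p_a<e^{-c}$. If the clipped actions have total mass $q$, the slope variance is $b^2q(1-q)$. Either $q=1$ or $q\le m=(n-1)e^{-c}$. So $\sigma_f^2\le b^2m$, and part 1 follows from Theorem 1.

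Now let $m\le\frac12$. Then $e^{-c}\le1/n$, so some action is unclipped and $q\le m$. Giving $n-1$ actions a probability just below $e^{-c}$ makes $q$ approach $m$. Hence $\sigma_f^2\ge b^2m/2$, and part 2 follows from Theorem 2.

At a fixed point, each unclipped action satisfies $(R+\gamma P\tilde V)_a-\tilde V=\delta\log\tilde p_a$. Therefore
$$\mathcal T^\delta\tilde V\ge\tilde V+\delta\log(1-m)\ge\tilde V-2\delta m .$$
Iterating gives the upper bound in part 3. The lower bound is in Proposition 1. ∎

**Proof of Corollary 3.** We return to the original scale. Since $(1-b)V_k=\bar V_k-b\bar V_{k-1}$, Proposition 1 gives
$$\limsup_k\|V_k-V^*\|\le C_1\alpha,$$
where $C_1>0$ depends only on $n,b,\gamma$.

Let $\Gamma>0$ be the smallest action gap of the MDP. Since $A_k\le R+\gamma PV_{k-1}-V_k$, each suboptimal action eventually has $A_k\le-\Gamma+3C_1\alpha$. So in a state with optimal action $a^*$, the policies $p_k$ eventually stay in
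$$\mathcal C=\{p:p_{a^*}>1-\eta\},\qquad\eta=n\,e^{3C_1-\Gamma/\alpha}.$$
The policy of every fixed point also lies in $\mathcal C$.

Let $\alpha$ be small enough that $\eta\le\frac12$. Under $p\mapsto\sqrt p$, the set $\mathcal C$ becomes the intersection of the positive orthant with a spherical cap smaller than a hemisphere. It is therefore geodesically convex, and Lemma 1 holds on $\mathcal C$ with the suprema in Definition 1 restricted to $\mathcal C$.

For any vector $X$, we have $\mathrm{Var}_{a\sim p}[X_a]\le\sum_{a\ne a^*}p_a(X_a-X_{a^*})^2$. The entries in the definition of $\sigma_g$ lie in $[0,\mathrm{Lip}(g)+\log(1/p_a)]$, and $p_{a^*}\ge p_a$ on $\mathcal C$. So the two restricted variances are at most
$$\eta\qquad\text{and}\qquad n\sup_{0<t\le\eta}t\,\big(\mathrm{Lip}(g)+\log(1/t)\big)^2 .$$
Both tend to zero with $\alpha$. Hence they satisfy (4) for all $\alpha$ below some $\alpha_0$, which does not depend on $\Psi_0$.

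The proof of Theorem 1 uses the Lipschitz bounds of Lemma 1 only in (7), for the pairs $(p_k,\tilde p)$. It therefore applies to the trajectory from the time at which it stays in these sets. This gives linear convergence, and uniqueness follows as before. ∎
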